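\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\axiom}[1]{\texttt{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Sharp Stability for the Agreement of Aumann-Shapley and Shapley-Shubik}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun and Sundararajan proved that the Aumann-Shapley method (integrated gradients) and the Shapley-Shubik method (the baseline Shapley value) coincide exactly on sums of a multilinear and an additively separable function. We ask what follows when the two methods are merely close, and we prove three results. First, let $f$ be a $C^1$ function on $[0,1]^n$ which is a sum of functions of at most $d$ variables, where $2 \leq d \leq n$. If the two attribution vectors are within $\eps$ in $\ell_1$ for every pair of points, then there is one multilinear plus separable function whose values are within $O(\eps \log d)$ of those of $f$ and whose attributions are within $O(\eps \log^2 d)$ of those of $f$. The constants do not depend on $n$. The same holds for a bounded $f$ whose Shapley-Shubik attributions move by at most $\eps$ whenever a change is split at its midpoint. Second, both $\log d$ and $\log^2 d$ are optimal. Third, for any two affine path methods we determine the $C^1$ functions on which they agree exactly.
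\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Stability Problem}

Suppose that the variables of a characteristic function $f$ move from a point $r$ to a point $s$. An \emph{attribution method} divides $f(s) - f(r)$ into shares $z_1(r,s,f), \ldots, z_n(r,s,f)$, one for each variable. Sun and Sundararajan~\cite{SuSu} studied the methods satisfying \axiom{Dummy}, \axiom{Additivity}, \axiom{Conditional Nonnegativity}, \axiom{Affine Scale Invariance} and \axiom{Anonymity}. They found that these axioms determine the shares when $f$ is a multilinear function plus an additively separable one. For every other smooth function, two standard methods satisfying the axioms give different answers for some $r$ and $s$.

A function fitted to data will rarely have exactly this form. What its user needs to know is whether the choice of method matters by a noticeable amount. The exact theorem leaves room for functions of many variables which are far from this form, but on which the methods nearly agree. We call the problem of ruling out such functions the \emph{stability problem}. The following example shows the two quantities we will use to pose it.

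\begin{example} \label{ex:simple}
The energy used by a machine is $f = x_1^2 x_2$, where $x_1$ is its speed and $x_2$ is its running time. Over a year both rise steadily from $0$ to $1$. The Aumann-Shapley method reports the shares $(2/3, 1/3)$, and the Shapley-Shubik method reports $(1/2, 1/2)$. The second method also disagrees with itself: if it is applied to each half of the year and the two reports are added, the result is $(5/8, 3/8)$.
\end{example}

\subsection{Two attribution methods}

Throughout, $f$ is a function on $Q = [0,1]^n$. Any other box reduces to this one by rescaling the variables.

\begin{define}
For $f \in C^1(Q)$, the \textit{Aumann-Shapley} method~\cite{AS} is
\[
z_i^{AS}(r,s,f) = (s_i - r_i) \int_0^1 \partial_i f(r + t(s-r))\, dt.
\]
The \textit{Shapley-Shubik} method~\cite{FM, Shu} is defined for every $f$. Switch the variables from their values in $r$ to their values in $s$ one at a time, in a uniformly random order. Then $z_i^{SS}(r,s,f)$ is the expected change in $f$ when variable $i$ is switched.
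\end{define}

In machine learning these methods are called integrated gradients~\cite{STY} and the baseline Shapley value~\cite{SN}.

\begin{define}
Writing $m = (r+s)/2$, define the \textit{disagreement} and the \textit{drift} of $f$ by
\begin{align*}
D(f) &= \sup_{r, s \in Q} \|z^{AS}(r,s,f) - z^{SS}(r,s,f)\|_1, \\
\Delta(f) &= \sup_{r, s \in Q} \|z^{SS}(r,s,f) - z^{SS}(r,m,f) - z^{SS}(m,s,f)\|_1.
\end{align*}
\end{define}

The $\ell_1$ distance between two divisions of the same total is twice the largest amount by which they differ on a group of variables. The Aumann-Shapley attributions for the two halves of a segment add up to those for the whole, so
\begin{equation} \label{drift-dis}
\Delta(f) \leq 3 D(f).
\end{equation}

\begin{define}
A function has \textit{order at most $d$} if it is a sum of functions which each depend on at most $d$ variables. We write $\M_d$ for the space of functions
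\[
p(x) = \sum_{|I| \leq d} c_I \prod_{i \in I} x_i + \sum_{i=1}^n \phi_i(x_i)
\]
with the $\phi_i$ bounded.
\end{define}

Every function on $Q$ has order at most $n$. Our starting point is the following.

\begin{theorem}[Theorems 4.1 and 4.4 of~\cite{SuSu}] \label{exact}
For a sufficiently smooth $f$, the Aumann-Shapley and Shapley-Shubik methods agree for all $r, s$ if and only if $f$ is a multilinear function plus an additively separable function.
\end{theorem}

Following~\cite{SuSu}, for $p \in \M_n$ we call $z^{SS}(r,s,p)$ the \emph{Aumann-Shapley-Shubik} attribution of $p$. The separable part of $p$ contributes $\phi_i(s_i) - \phi_i(r_i)$ to it, and the multilinear part contributes its Aumann-Shapley attribution. Hence $\Delta(p) = 0$, and subtracting $p$ from a function does not change the drift.

\subsection{Statement of results}

Our main result solves the stability problem. In view of (\ref{drift-dis}), we state it under the weaker hypothesis of small drift, which requires no regularity.

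\begin{theorem} \label{main}
There is an absolute constant $C$ with the following property. Let $2 \leq d \leq n$ and $\eps > 0$, and let $f : Q \to \RR$ be bounded and of order at most $d$, with $\Delta(f) \leq \eps$. Then there is $p \in \M_d$, equal to $f$ at the vertices of $Q$, such that
\begin{align}
|f(x) - p(x)| &\leq C \eps \log d && \text{for all } x \in Q, \label{main-val} \\
\|z^{SS}(r,s,f) - z^{SS}(r,s,p)\|_1 &\leq C \eps \log^2 d && \text{for all } r, s \in Q. \label{main-att}
\end{align}
\end{theorem}

For an unrestricted function the losses are $\log n$ and $\log^2 n$. For functions of bounded order they are constants. The theorem also describes when the axioms nearly determine the attribution.

\begin{cor} \label{all-methods}
Let $\mathcal{Z}$ be a family of attribution methods containing $z^{AS}$ and $z^{SS}$, such as the family of all methods satisfying the five axioms above. For $f \in C^1(Q)$ of order at most $d$, where $2 \leq d \leq n$, put
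\[
A(f) = \sup_{z, z' \in \mathcal{Z}}\, \sup_{r, s \in Q} \|z(r,s,f) - z'(r,s,f)\|_1.
\]
Then, with an absolute constant $C$,
\[
\tfrac12 A(f) \leq \inf_{p \in \M_d}\, \sup_{z \in \mathcal{Z}}\, \sup_{r,s \in Q} \|z(r,s,f) - z^{SS}(r,s,p)\|_1 \leq C A(f) \log^2 d.
\]
\end{cor}

Neither estimate in Theorem~\ref{main} can be improved, even for smooth functions and under the stronger hypothesis of small disagreement.

\begin{theorem} \label{sharp}
There is an absolute constant $c > 0$ such that, whenever $3 \leq d \leq n$, some $f \in C^\infty(Q)$ of order at most $d$ has $D(f) \leq 1$ and satisfies, for every $p \in \M_n$,
\[
\sup_{x \in Q} |f(x) - p(x)| \geq c \log d \quad \text{and} \quad \sup_{r, s \in Q} \|z^{SS}(r,s,f) - z^{SS}(r,s,p)\|_1 \geq c \log^2 d.
\]
\end{theorem}

Finally, the remark after Theorem 4.4 of~\cite{SuSu} leaves open the description of the functions on which two general path methods agree. Theorem~\ref{affine} gives this description for all affine path methods, in any number of variables.

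\subsection{Exact agreement versus approximate agreement}

\subsubsection{Comparisons of the two methods}

The agreement of the two methods on multilinear functions goes back to Owen~\cite{Owen}. Sufficient conditions for exact agreement have since been given by Ward, Kamkar and Budzik~\cite{WKB}, by Feng et al.~\cite{Feng}, and, for a fixed pair of points, by Hama, Mase and Owen~\cite{HMO}. The first two of these papers also compare the methods experimentally. Other work selects one of the methods by adding axioms~\cite{FM, LR, SN}. G\"unther et al.~\cite{Gun} relate closeness to an additive model to a different property, that the SHAP value of a variable is nearly a function of that variable alone. We know of no earlier result which deduces the structure of $f$ from approximate agreement of the two methods.

The idea of bisecting the segment from $r$ to $s$ comes from the proof of Theorem~\ref{exact} in~\cite{SuSu}. That proof moves two variables at a time and concludes that certain third derivatives vanish. Small disagreement gives no bound on third derivatives, and errors incurred one pair at a time would accumulate over all pairs. We therefore move all of the variables at once, at random.

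\subsubsection{Stability of functional equations}

Theorem~\ref{main} is a stability theorem in the sense of Hyers and Ulam~\cite{HU}. Its closest relatives concern nearly affine functions. Brudnyi and Kalton~\cite{BK} showed that a continuous function on an $n$-dimensional convex body with second differences at most $\eps$ is within $O(\eps \log n)$ of an affine function. The logarithm is needed in general, by an example derived from Ribe~\cite{Ribe}, but not on the cube; compare the theorem of Kalton and Roberts~\cite{KR}. Those results assume bounds on differences of $f$ along lines. Our hypothesis gives no such bounds, since $\M_n$ contains arbitrary separable functions.

Three tools in our proof are borrowed. The duality with pairs of probability measures is used as in~\cite{BK}. The doubling of a sample is modeled on recombination in population genetics~\cite{RRS}. The treatment of an expectation as a polynomial in $1/N$ is the device used in~\cite{CGTH, Zha}.

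\subsection{Notations}

Let $[n] = \{1, \ldots, n\}$. All constants in $O(\cdot)$ are absolute, and for vectors this notation refers to the $\ell_1$ norm. The measures in Sections~\ref{sec-random} and~\ref{sec-main} have countable support, so $f$ need not be measurable there. The point mass at $a$ is $\delta_a$, and $|v|$ is the variation measure of a signed measure $v$. Operations and inequalities on $n$-tuples of measures are taken coordinate by coordinate, and we put $\|v\| = \max_i |v_i|([0,1])$. For $x \in Q$ we write $\delta_x = (\delta_{x_1}, \ldots, \delta_{x_n})$.

\section{Applicability of the results}

We describe two settings covered by Theorem~\ref{main}, and one limitation.

\begin{example}[Smooth networks]
Let $f$ be a neural network with smooth activations, and take $d = n$. Suppose that integrated gradients and the baseline Shapley value are always within $\eps$ of each other. Then $f$ can be replaced by a model with arbitrary main effects and multilinear interactions. Each prediction changes by $O(\eps \log n)$, and each explanation changes by $O(\eps \log^2 n)$ in total over all features. The depth, width and weights of the network do not enter.
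\end{example}

\begin{example}[Reports over several periods]
A sum of decision trees of depth $d$ is bounded and has order at most $d$, though it is usually discontinuous. Suppose that its Shapley-Shubik report for a period of steady change is always within $\eps$ of the sum of the reports for the two halves. Then the model is within $O(\eps \log d)$ of $\M_d$, however many trees and variables it has.
\end{example}

\begin{remark}
Our hypotheses concern all pairs $r, s$. Agreement from one baseline is not enough: for $f = x_1^2 x_2^2$ and $r = 0$, both methods split the change equally for every $s$.
\end{remark}

\section{Attribution between random points} \label{sec-random}

In this section and the next, $f$ is bounded and of order at most $d$, and $\Delta(f) \leq \eps$. We fix an integer $L$ with $2^L \geq 4d^2$ and put
\[
M = \sup_Q |f|, \qquad R = \eps L + d^6 (3/4)^L M.
\]
Eventually $L$ will be of order $\log d$, and the term containing $M$ will be absorbed.

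\subsection{Profiles and spreads}

A \emph{profile} is an $n$-tuple $\mu$ of probability measures on $[0,1]$. A \emph{direction} is an $n$-tuple $v$ of finite signed measures on $[0,1]$, each of total mass zero. Define
\[
F(\mu) = \int f \, d\mu_1 \cdots d\mu_n, \qquad G_i(\mu; v) = F(\mu_1, \ldots, \mu_{i-1}, v_i, \mu_{i+1}, \ldots, \mu_n), \qquad F'(\mu; v) = \sum_i G_i(\mu; v).
\]
Then $F$ is linear in each of its $n$ arguments, and $F'(\mu;v)$ is its derivative at $\mu$ in the direction $v$. A random order can be generated by giving the variables independent uniform switching times in $[0,1]$. Conditioning on the time of variable $i$ gives Owen's formula~\cite{Owen}:
\begin{equation} \label{owen}
z^{SS}(r,s,f) = Z(\delta_r, \delta_s), \quad \text{where} \quad Z(\nu, \mu) = \int_0^1 G\big((1-t)\nu + t\mu; \mu - \nu\big)\, dt.
\end{equation}

The following crude bounds do not use the drift. They are proved in Appendix~\ref{markov}.

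\begin{lemma} \label{crude}
For profiles $\mu, \nu$ and a direction $v$, we have $|F(\mu) - F(\nu)| \leq 4d^2 M \|\mu - \nu\|$ and
\[
\|G(\mu; v)\|_1 \leq 4d^2 M \|v\|, \qquad \|G(\mu;v) - G(\nu;v)\|_1 \leq 16 d^4 M \|v\| \|\mu - \nu\|.
\]
\end{lemma}

The drift controls the directions which split mass without moving its mean.

\begin{define}
For $a, b \in [0,1]$, let
\[
\sigma_{a,b} = \tfrac12(\delta_a + \delta_b) - \delta_{(a+b)/2}, \qquad \widehat\sigma_{a,b} = \tfrac12(\delta_a + \delta_b) + \delta_{(a+b)/2}.
\]
A \textit{spread} is a direction $\theta$ together with a representation of each $\theta_i$ as a sum $\sum_k c_k \sigma_{a_k, b_k}$ with summable coefficients $c_k \geq 0$. Its \textit{footprint} $\widehat\theta$ has coordinates $\sum_k c_k \widehat\sigma_{a_k, b_k}$. In particular, $|\theta| \leq \widehat\theta$.
\end{define}

\subsection{The effect of a spread}

The next lemma is the only place where we use the definition of drift. We choose $r$ and $s$ at random with the same law, so that the integrand in (\ref{owen}) does not depend on $t$ after averaging. The average attribution is then zero. However, the $\ell_1$ norm allows us to weight the $i^\text{th}$ attribution by a function of $(r_i, s_i)$ before averaging, and this recovers $G$.

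\begin{lemma} \label{key}
Let $\theta$ be a spread and $v$ a direction, and let $K, K' > 0$. Suppose that both $\nu = \mu$ and $\nu = \mu + \theta$ are profiles satisfying $\widehat\theta \leq K\nu$ and $|v| \leq K'\nu$. Then
\[
\|G(\mu + \theta; v) - G(\mu; v)\|_1 \leq 32 \lceil 4K \rceil K' \eps.
\]
\end{lemma}
\begin{proof}
The hypotheses hold at every profile on the segment from $\mu$ to $\mu + \theta$. Cut this segment into $\lceil 4K \rceil$ equal parts and rescale $v$. It then suffices to prove, for any profile $\nu$, that
\begin{equation} \label{key-red}
\widehat\theta \leq \nu/4 \text{ and } |v| \leq \nu \quad \text{imply} \quad \|G(\nu; v) - G(\nu - \theta; v)\|_1 \leq 32 \eps.
\end{equation}

\noindent \textit{Step 1: Averaging the drift}

Let $\pi$ be an $n$-tuple of finite non-negative measures on $[0,1]^2$, each invariant under exchanging the two coordinates. Write $\overline\pi_i$ for the marginal of $\pi_i$, and define a direction $\kappa = \kappa(\pi)$ by $\kappa_i = \sum_{a,b} \pi_i(a,b) \sigma_{a,b}$. Note that $\kappa \leq \overline\pi$. Say that $\pi$ \emph{carries} a direction $u$ if
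\[
u_i = \sum_{a,b} w_i(a,b) \pi_i(a,b) (\delta_b - \delta_a)
\]
for some antisymmetric functions $w_i$ with $|w_i| \leq 1$. If $\pi$ carries $u$, then so does any larger symmetric $\pi'$, with weights $w_i \pi_i / \pi_i'$.

Suppose that $\pi$ carries $u$ and that $\lambda$ is a profile with $\overline\pi \leq \lambda$. Complete $\pi_i$ to a probability measure by placing $\lambda_i - \overline\pi_i$ on the diagonal. Draw $(r_i, s_i)$ from this measure, independently for different $i$. Then $r_i$ and $s_i$ have law $\lambda_i$, and their midpoint $m_i$ has law $\lambda_i - \kappa_i$. With $w_i = w_i(r_i, s_i)$, antisymmetry gives
\[
\EE[w_i \delta_{s_i}] = u_i/2, \qquad \EE[w_i \delta_{m_i}] = 0, \qquad \EE[w_i \delta_{r_i}] = -u_i/2.
\]
By independence and multilinearity, we may take expectations in (\ref{owen}) separately in each argument of $F$. This yields $\EE[w_i z_i^{SS}(r,s,f)] = G_i(\lambda; u)$ and
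\[
\EE[w_i z_i^{SS}(r,m,f)] = \EE[w_i z_i^{SS}(m,s,f)] = \frac12 \int_0^1 G_i(\lambda - t\kappa; u)\, dt.
\]
Subtract, take absolute values, and sum over $i$. Since $|w_i| \leq 1$ and $\Delta(f) \leq \eps$, we obtain
\begin{equation} \label{avg}
\Big\| G(\lambda; u) - \int_0^1 G(\lambda - t\kappa; u)\, dt \Big\|_1 \leq \eps.
\end{equation}

\noindent \textit{Step 2: Removing the integral}

Suppose further that $2\overline\pi \leq \lambda$. Then (\ref{avg}) applies to each of the pairs $(\lambda, \pi)$, $(\lambda, 2\pi)$ and $(\lambda - \kappa, \pi)$. If $I_1$ and $I_2$ are the integrals of $G(\lambda - t\kappa; u)$ over $[0,1]$ and $[1,2]$, the three conclusions read
\[
\|G(\lambda;u) - I_1\|_1 \leq \eps, \qquad \|2G(\lambda;u) - I_1 - I_2\|_1 \leq 2\eps, \qquad \|G(\lambda - \kappa; u) - I_2\|_1 \leq \eps.
\]
Together they give
\begin{equation} \label{point}
\|G(\lambda; u) - G(\lambda - \kappa; u)\|_1 \leq 4\eps.
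\end{equation}

\noindent \textit{Step 3: Choosing $\pi$}

In the setting of (\ref{key-red}), write $v_i = h_i \nu_i$, where $|h_i| \leq 1$ and $\int h_i \, d\nu_i = 0$. The measures $\pi_i^0 = \frac14 \nu_i \otimes \nu_i$ carry $u = v/4$, with weights $w_i(a,b) = (h_i(b) - h_i(a))/2$. Symmetrizing the representation of $\theta$ gives $\pi^1$ with $\kappa(\pi^1) = \theta$ and marginal at most $\widehat\theta \leq \nu/4$. Since $\nu - \theta \geq \frac34 \nu$, we may apply (\ref{point}) to both $(\nu, \pi^0 + \pi^1)$ and $(\nu - \theta, \pi^0)$. Thus $G(\nu; u)$ and $G(\nu - \theta; u)$ are each within $4\eps$ of $G(\nu - \theta - \kappa(\pi^0); u)$. This proves (\ref{key-red}).
\end{proof}

Take $v = \theta$ in Lemma~\ref{key}, apply it to subsegments, and integrate. We find that if $\mu$ and $\mu + \theta$ are profiles with $\widehat\theta \leq 5\mu$ and $\widehat\theta \leq 5(\mu + \theta)$, then
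\begin{equation} \label{linearize}
F(\mu + \theta) - F(\mu) = F'(\mu; \theta) + O(\eps) = F'(\mu + \theta; \theta) + O(\eps).
\end{equation}

\subsection{Changing the profile}

In Lemma~\ref{key} the direction is general and the profile moves by a spread. We now exchange these roles. Call two profiles \emph{neighbors} if each is at most four times the other.

\begin{lemma} \label{near}
If $\mu$ and $\nu$ are neighbors and $\theta$ is a spread with $\widehat\theta \leq K\mu$, then $G(\mu; \theta) - G(\nu; \theta) = O(K\eps)$.
\end{lemma}
\begin{proof}
Rescale $\theta$ so that $K = 1/16$. Put $v = \nu - \mu$ and $\mu^t = \mu + tv$. For $t \in [0,1]$ we have $\widehat\theta \leq \mu^t/4$ and $|v| \leq 12\mu^t$, and $\mu^t - \theta \geq \frac34 \mu^t$ is a profile. Lemma~\ref{key} gives
\[
[F(\nu) - F(\nu - \theta)] - [F(\mu) - F(\mu - \theta)] = \int_0^1 \big(F'(\mu^t; v) - F'(\mu^t - \theta; v)\big)\, dt = O(\eps).
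\]
By (\ref{linearize}), it follows that $\sum_i (G_i(\nu; \theta) - G_i(\mu; \theta)) = O(\eps)$. We may replace any set of coordinates of $\theta$ by zero, so the same bound holds for the sum over any subset of $[n]$. Apply it to the positive terms and to the negative terms.
\end{proof}

For distant profiles we lose a factor of $L$. The point of the next lemma is that this loss is multiplied by the smaller of the two relative sizes of $\theta$.

\begin{lemma} \label{far}
Let $\mu, \lambda$ be profiles and $K, \eta > 0$. If a spread $\theta$ satisfies $\widehat\theta \leq K\mu$ and $\widehat\theta \leq \eta\lambda$, then
\[
G(\mu; \theta) - G(\lambda; \theta) = O(K\eps + \eta R).
\]
\end{lemma}
\begin{proof}
We first find a profile $\mu'$ with $\widehat\theta \leq 4\eta\mu'$ and $G(\mu;\theta) - G(\mu';\theta) = O(K\eps)$. If $\eta \geq K$, take $\mu' = \mu$. Otherwise, let $k^*$ be the largest integer with $2^{k^*}\eta \leq K$, and define
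\[
\mu_i^k = \frac{K\mu_i + 2^k \widehat\theta_i}{K + 2^k \widehat\theta_i([0,1])}, \qquad 0 \leq k \leq k^*.
\]
Each $\widehat\theta_i$ has mass at most $\eta$, so the denominators lie in $[K, 2K]$. Hence consecutive terms of $\mu, \mu^0, \ldots, \mu^{k^*}$ are neighbors, and $\widehat\theta \leq 2^{1-k}K\mu^k$. The errors given by Lemma~\ref{near} form a geometric series with sum $O(K\eps)$, and we take $\mu' = \mu^{k^*}$.

Now consider the profiles $(1-t)\mu' + t\lambda$ for $t = 2^{-L}, \ldots, \frac14, \frac12, \frac34, \ldots, 1 - 2^{-L}$. Consecutive ones are neighbors, and each is at least $\widehat\theta/(4\eta)$. By Lemma~\ref{near}, $G(\cdot\,; \theta)$ changes by $O(\eta\eps L)$ along this list. Since $\|\theta\| \leq \eta$, Lemma~\ref{crude} bounds the changes between the ends of the list and $\mu'$, $\lambda$ by $O(\eta d^4 2^{-L} M)$.
\end{proof}

\section{Proof of the main result} \label{sec-main}

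For $x \in Q$, let $\beta_x$ be the profile whose $i^\text{th}$ coordinate is the measure on $\{0,1\}$ with mean $x_i$. The function $x \mapsto F(\beta_x)$ is multilinear of degree at most $d$, is bounded by $M$, and equals $f$ at the vertices. We will show that
\[
g(x) = F(\beta_x) - f(x)
\]
is nearly additively separable.

\subsection{Rounding a point to the vertices}

We first join $\delta_x$ to $\beta_x$ by spreads to which Section~\ref{sec-random} applies.

\begin{lemma} \label{round}
For each $x \in Q$ there are profiles $\Lambda_x$ and $\mu^j$, $j \in \mathbb{Z}$, with the following properties.
\begin{itemize}
\item[(a)] The difference $\theta^j = \mu^{j+1} - \mu^j$ is a spread whose footprint is at most each of $5\mu^j$, $5\mu^{j+1}$ and $6 (3/4)^{|j|} \Lambda_x$.
\item[(b)] Both $\|\mu^{-L} - \delta_x\|$ and $\|\mu^L - \beta_x\|$ are $O((3/4)^L)$.
\item[(c)] The difference $\Theta_x = \beta_x - \delta_x$ is a spread with footprint at most $6\Lambda_x$. The $i^\text{th}$ coordinates of $\Lambda_x$ and $\Theta_x$ depend only on $x_i$.
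\end{itemize}
\end{lemma}
\begin{proof}
We work in one coordinate at a time, so let $x \in [0,1]$. Put $y_0 = x$ and $y_{k+1} = 2y_k - \tau_k$, where $\tau_k = 0$ if $y_k \leq 1/2$ and $\tau_k = 1$ otherwise. Then $y_k$ is the midpoint of $\tau_k$ and $y_{k+1}$. For $k \geq 0$ let
\[
\sigma^k = \sigma_{\tau_k, y_{k+1}}, \qquad \rho^k = \sum_{0 \leq l < k} 2^{-l-1}\delta_{\tau_l} + 2^{-k}\delta_{y_k},
\]
and let $\rho^k = \delta_x$ for $k < 0$. For $k \geq 0$ we have $\rho^{k+1} - \rho^k = 2^{-k}\sigma^k$ and $2^{-k}\widehat\sigma^k \leq \rho^k + \rho^{k+1}$. Each $\rho^k$ has mean $x$, so $\rho^k \to \beta_x$. Define
\[
\omega_k = \tfrac35\, 4^{-|k|}, \qquad \mu^j = \sum_{k \in \mathbb{Z}} \omega_{k-j}\rho^k, \qquad \Lambda_x = \tfrac16 \sum_{k \geq 0} (2/3)^k \widehat\sigma^k.
\]
Both $\mu^j$ and $\Lambda_x$ have mass one, and $\mu^j$, $\mu^{j+1}$ are neighbors. Moreover,
\[
\theta^j = \sum_{k \geq 0} \omega_{k-j} 2^{-k}\sigma^k,
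\]
so $\widehat\theta^j \leq \mu^j + \mu^{j+1}$. This gives the first two bounds in (a). The third holds because $4^{-|k-j|}(3/4)^k \leq (3/4)^{|j|}$ for $k \geq 0$. In particular $\|\theta^j\| \leq 6(3/4)^{|j|}$. As $\mu^j$ tends to $\delta_x$ for $j \to -\infty$ and to $\beta_x$ for $j \to \infty$, summing the tails gives (b). Finally, (c) follows from $\Theta_x = \sum_{k \geq 0} 2^{-k}\sigma^k$.
\end{proof}

\subsection{Approximating the values}

\begin{proof}[Proof of Theorem~\ref{main}, estimate (\ref{main-val})]
A separable function has equal averages under two distributions with the same one-dimensional marginals. We show that $g$ nearly has this property and then apply duality.

\noindent \textit{Step 1: Writing $g$ as a single derivative}

By (\ref{linearize}), Lemma~\ref{far} and Lemma~\ref{round}(a),
\[
F(\mu^{j+1}) - F(\mu^j) = F'(\mu^j; \theta^j) + O(\eps) = F'(\Lambda_x; \theta^j) + O\big(\eps + (3/4)^{|j|}R\big).
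\]
Summing over $-L \leq j < L$ gives $F(\mu^L) - F(\mu^{-L}) = F'(\Lambda_x; \mu^L - \mu^{-L}) + O(R)$. By Lemma~\ref{round}(b) and Lemma~\ref{crude}, we may replace $\mu^{-L}$ and $\mu^L$ by their limits. Hence
\begin{equation} \label{g-der}
g(x) = F'(\Lambda_x; \Theta_x) + O(R).
\end{equation}
The main term would be separable if $\Lambda_x$ did not depend on $x$.

\noindent \textit{Step 2: Doubling a sample}

Let $P$ be a finitely supported probability measure on $Q$, and let $X^1, X^2, \ldots$ be independent points with law $P$. For an integer $N \geq 1$, define
\[
\Lambda^{[N]} = \frac1N \sum_{a=1}^N \Lambda_{X^a}, \qquad \Theta^{[N]} = \frac1N \sum_{a=1}^N \Theta_{X^a}, \qquad B^{[N]} = \sum_{l \geq 0} 2^{-l-1}\Lambda^{[2^l N]},
\]
and put $\psi_N = \EE F'(B^{[N]}; \Theta^{[N]})$. The footprint of $\Theta^{[N]}$ is at most $6\Lambda^{[N]} \leq 12B^{[N]}$. Therefore (\ref{g-der}) and Lemma~\ref{far} give $\int g\, dP = \psi_1 + O(R)$.

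We have $B^{[N]} = \frac12\Lambda^{[N]} + \frac12 B^{[2N]}$ and $\Lambda^{[N]} \leq 2\Lambda^{[2N]} \leq 4B^{[2N]}$, so $B^{[N]}$ and $B^{[2N]}$ are neighbors. By Lemma~\ref{near},
\[
\psi_N = \EE F'(B^{[2N]}; \Theta^{[N]}) + O(\eps) = \psi_{2N} + O(\eps).
\]
The second equality holds because $B^{[2N]}$ is symmetric in $X^1, \ldots, X^{2N}$ and $F'$ is linear in the direction. After $L$ doublings we reach
\begin{equation} \label{doubled}
\int g\, dP = \psi_{2^L} + O(R).
\end{equation}

\noindent \textit{Step 3: Passing to an infinite sample}

Put $\overline\Lambda = \EE\Lambda_{X^1}$ and $\overline\Theta = \EE\Theta_{X^1}$. We claim that $\psi_N = q(1/N)$ for a polynomial $q$ of degree at most $d$ with $q(0) = F'(\overline\Lambda; \overline\Theta)$. The claim is linear in $f$. By the first paragraph of Appendix~\ref{markov}, it is enough to check it for a bounded function of a set $I$ of at most $d$ variables. Then $G_i = 0$ for $i \notin I$.

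The profile $B^{[N]}$ is the average of $\Lambda_{X^a}$ over a random index $a = bN + u$. Here $u$ is uniform in $[N]$, and $b \geq 0$ is an independent integer whose law does not depend on $N$. The same description applies to $\Theta^{[N]}$, with $b = 0$. For $i \in I$, expand $G_i(B^{[N]}; \Theta^{[N]})$ multilinearly, using an independent index $(b_k, u_k)$ for each variable $k \in I$. The expectation of a term over the points $X^a$ depends only on which indices coincide. If none do, it equals $G_i(\overline\Lambda; \overline\Theta)$. The coincidences among the $u_k$ form a given partition of $I$ into $h$ classes with probability
\[
N(N-1)\cdots(N-h+1)/N^{|I|}.
\]
This is a polynomial in $1/N$ of degree at most $d$. Its constant term is $1$ if $h = |I|$ and $0$ otherwise, which proves the claim.

Lemma~\ref{crude} gives $|\psi_N| \leq 8d^2M$ for all $N$. So Lemma~\ref{recip} gives $\psi_{2^L} = q(0) + O(d^6 2^{-L}M)$, and (\ref{doubled}) becomes
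\[
\int g\, dP = F'(\overline\Lambda; \overline\Theta) + O(R).
\]
By Lemma~\ref{round}(c), the main term depends only on the one-dimensional marginals of $P$. Hence there is an absolute constant $C_0 \geq 1$ such that
\begin{equation} \label{marginals}
\Big| \int g\, dP - \int g\, dP' \Big| \leq C_0 R
\end{equation}
whenever $P$ and $P'$ are finitely supported and have the same marginals.

\noindent \textit{Step 4: Finding the separable part}

Let $Y \subset Q$ be a finite product set containing $0$. By duality, the uniform distance on $Y$ from $g$ to the separable functions is the maximum of $\int g\, d\zeta$ over signed measures $\zeta$ on $Y$ of total variation at most one which annihilate those functions. Such a $\zeta$ has the form $t(P - P')$, where $0 \leq t \leq 1/2$ and $P, P'$ have the same marginals. By (\ref{marginals}), the distance is at most $C_0R$.

The functions $\phi$ on $Q$ with $|\phi - g| \leq C_0R$ form a compact space in the product topology. Those which satisfy
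\[
\phi(x) - \phi(0) = \sum_i \big(\phi(x_i e_i) - \phi(0)\big) \quad \text{for all } x \in Y,
\]
where $e_i$ is the $i^\text{th}$ unit vector, form a closed subset. We have just shown that it is non-empty. These subsets have the finite intersection property, so some $\phi$ is separable on all of $Q$. It is bounded because $g$ is. The function $F(\beta_x) - \phi(x)$ lies in $\M_d$, and so the uniform distance from $f$ to $\M_d$ satisfies
\begin{equation} \label{self}
\dist(f, \M_d) \leq C_0\eps L + C_0 d^6 (3/4)^L \sup_Q |f|.
\end{equation}

\noindent \textit{Step 5: Absorbing the crude term}

From now on, let $L$ be the least integer with $2^L \geq 4d^2$ and $C_0 d^6 (3/4)^L \leq 1/2$. It is of order $\log d$. For each $p \in \M_d$, the function $f - p$ has order at most $d$, and it has the same drift and the same distance to $\M_d$ as $f$. Apply (\ref{self}) to $f - p$ and take the infimum over $p$. This gives
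\[
\dist(f, \M_d) \leq C_0 \eps L + \tfrac12 \dist(f, \M_d).
\]
The distance is finite, so some $p \in \M_d$ has $\sup |f - p| \leq 3C_0\eps L$. Finally, add to $p$ the multilinear function which equals $f - p$ at the vertices. This keeps $p$ in $\M_d$, at most doubles the error, and makes $p = f$ at the vertices.
\end{proof}

\begin{remark}
The space $\M_d$ is uniformly closed, since it is the preimage of the multilinear functions of degree at most $d$ under the bounded operator $f \mapsto f - \sum_i f(x_i e_i)$. Letting $\eps \to 0$, we see that every bounded function with zero drift lies in $\M_n$.
\end{remark}

\subsection{Approximating the attributions}

Combining (\ref{main-val}) with Lemma~\ref{crude} would lose a power of $d$. To avoid this, we use the rounding of Lemma~\ref{round} a second time.

\begin{proof}[Proof of Theorem~\ref{main}, estimate (\ref{main-att})]
Replace $f$ by $f - p$. Now $f$ vanishes at the vertices, and both $M$ and $R$ are $O(\eps L)$. We must show that $Z(\delta_r, \delta_s) = O(\eps L^2)$.

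We first claim that, under the hypotheses of Lemma~\ref{far},
\begin{equation} \label{small-spread}
G(\mu; \theta) = O(K\eps + \eta\eps L).
\end{equation}
Let $\theta'$ equal $\theta/(4\eta)$ on a set $I$ of coordinates and zero elsewhere. Its footprint is at most $\lambda/4$, so (\ref{linearize}) gives
\[
\frac{1}{4\eta}\sum_{i \in I} G_i(\lambda; \theta) = F(\lambda) - F(\lambda - \theta') + O(\eps) = O(\eps L).
\]
Since $I$ is arbitrary, $G(\lambda;\theta) = O(\eta\eps L)$. Lemma~\ref{far} now gives (\ref{small-spread}).

Fix a profile $\nu$ and a point $x$, and take $\mu^j$ and $\theta^j$ from Lemma~\ref{round}. Put $v = \mu^j - \nu$ and $\alpha^t = (1-t)\nu + t\mu^j$. Then
\[
Z(\nu, \mu^{j+1}) - Z(\nu, \mu^j) = \int_0^1 \Big( \big[G(\alpha^t + t\theta^j; v) - G(\alpha^t; v)\big] + G(\alpha^t + t\theta^j; \theta^j) \Big)\, dt.
\]
Each of the profiles $\alpha^t$ and $\alpha^t + t\theta^j$ is at least $t\widehat\theta^j/5$. Each is also at least $t(1-t)|v|/4$, because $|v| \leq \mu^j + \nu$ and $\mu^j \leq 4\mu^{j+1}$. Apply Lemma~\ref{key} to the bracket, and apply (\ref{small-spread}) to the last term with $K = 5/t$, $\lambda = \Lambda_x$ and $\eta = 6$. The integrand is then
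\[
O\Big(\frac{\eps}{t(1-t)} + \eps L\Big).
\]
By Lemma~\ref{crude}, it is also $O(d^2\eps L)$. Using the latter bound within $d^{-2}$ of the endpoints and the former elsewhere, we see that the integral is $O(\eps L)$.

Sum over $-L \leq j < L$. By Lemma~\ref{round}(b) and Lemma~\ref{crude}, replacing $\mu^{-L}$ and $\mu^L$ by their limits costs $O(R)$. Hence
\[
Z(\nu, \beta_x) - Z(\nu, \delta_x) = O(\eps L^2)
\]
for every $\nu$ and $x$. Since $Z$ is antisymmetric, we may use this in both arguments to get $Z(\delta_r, \delta_s) = Z(\beta_r, \beta_s) + O(\eps L^2)$. But $Z(\beta_r, \beta_s)$ involves only the values of $f$ at the vertices, so it is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{all-methods}]
The first inequality is the triangle inequality. For the second, we may assume that $A(f)$ is finite. By (\ref{drift-dis}), Theorem~\ref{main} applies with any $\eps > 3A(f)$. Each $z(r,s,f)$ is within $A(f)$ of $z^{SS}(r,s,f)$, so (\ref{main-att}) gives the result.
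\end{proof}

\section{Can the logarithms be removed?} \label{sec-sharp}

Our example is a product of two functions of disjoint sets of variables. The first is bounded and multilinear, but it has attributions of size $\log d$. The second behaves like the logarithm of the distance to the center of a cube, so its value at the center is far from its average over the vertices.

We need two preliminaries. For $y \in [0,1]^k$, let $S(y)$ be a sum of independent Bernoulli variables with means $y_1, \ldots, y_k$, and let $S_{-i}(y)$ omit the $i^\text{th}$ of them. With $u = \|y\|_1$, we have
\begin{equation} \label{bern}
\frac{1}{1+u} \leq \EE\frac{1}{1 + S_{-i}(y)} \leq \frac{1}{1+u} + \frac{6}{(1+u)^2} \leq \frac{7}{1+u}.
\end{equation}
The lower bound follows from Jensen's inequality. For the upper bound, the expectation equals $\int_0^1 \prod_{j \neq i}(1 - ty_j)\, dt$. This is at most $1$, which suffices for $u \leq 2$. For $u \geq 2$ it is at most $\int_0^\infty e^{-t(u-1)}dt = 1/(u-1)$, which also suffices.

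Next, for a function $f$ on a box, let $\xi$ be a random point with a smooth density compactly supported in the interior of the box. For $0 < \eta < 1$, the function
\begin{equation} \label{smoothing}
f_\eta(x) = \EE f\big((1-\eta)x + \eta\xi\big)
\end{equation}
is smooth. If $f$ is Lipschitz and is $C^1$ off finitely many hyperplanes, then differentiating under the expectation shows that, for either method,
\begin{equation} \label{smooth-att}
z(r,s,f_\eta) = \EE\, z\big((1-\eta)r + \eta\xi, (1-\eta)s + \eta\xi, f\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Let $N = \lfloor d/3 \rfloor$. We use variables $a \in [0,1]^{2N}$ and $b \in [-1,1]^N$, and rescale at the end. Let $S_1 = S(a_1, \ldots, a_N)$ and $S_2 = S(a_{N+1}, \ldots, a_{2N})$ be independent, and let $h_k = \sum_{j=1}^k 1/j$. Define the multilinear functions
\[
\Phi(a) = \EE\frac{S_1}{1 + S_1 + S_2}, \qquad H(y) = \EE\, h_{S(y)},
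\]
and put
\[
f(a,b) = \Phi(a)\, H(|b_1|, \ldots, |b_N|).
\]
We have $0 \leq \Phi \leq 1$. Changing one Bernoulli variable at a time shows that
\[
\partial_i H(y) = \EE\frac{1}{1 + S_{-i}(y)}, \qquad |\partial_i\Phi(a)| \leq \EE\frac{1}{1 + S_{-i}(a)}.
\]

\noindent \textit{Step 1: Comparing two paths}

Let $(a(t), b(t))$, $t \in [0,1]$, be a segment on which no $b_i$ vanishes identically. Since $\|a'\|_1 \leq \|a(0)\|_1 + \|a(1)\|_1 \leq \|a(t)\|_1/(t(1-t))$, the estimate (\ref{bern}) gives
\begin{equation} \label{phi-speed}
\sum_i |\partial_i\Phi(a(t))\, a_i'| \leq \frac{7}{t(1-t)}.
\end{equation}
Put $y_i(t) = |b_i(t)|$ and $\bar y(t) = (1-t)y(0) + ty(1)$, so that $y \leq \bar y$. The Aumann-Shapley attributions of $f$ are obtained by integrating the partial derivatives of $\Phi(a)H(y)$ along the path $(a, y)$. By (\ref{owen}), its Shapley-Shubik attributions are obtained in the same way from the straight path $(a, \bar y)$.

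Let $u = \|y\|_1$, $\bar u = \|\bar y\|_1$ and $\ell = \log\frac{1 + \bar u}{1 + u} \geq 0$. We claim that
\begin{equation} \label{ell}
\int_0^1 \frac{\ell(t)}{t(1-t)}\, dt = O(1).
\end{equation}
If $u(0)u(1) = 0$, then $\ell = 0$. Otherwise, put $\rho = tu(1)/((1-t)u(0))$. The triangle inequality gives $u(t) \geq |(1-t)u(0) - tu(1)|$, and so $\ell \leq \log\frac{1+\rho}{|1-\rho|}$. Since $d\rho/\rho = dt/(t(1-t))$, the integral in (\ref{ell}) is at most the convergent integral $\int_0^\infty \log\frac{1+\rho}{|1-\rho|}\, \frac{d\rho}{\rho}$.

\noindent \textit{Step 2: The attributions to $a$}

Integrating (\ref{bern}) along the segment from $y(t)$ to $\bar y(t)$ gives $0 \leq H(\bar y) - H(y) \leq 7\ell$. The two attributions to $a_i$ differ by
\[
\int_0^1 \partial_i\Phi(a)\, a_i' \,\big(H(\bar y) - H(y)\big)\, dt.
\]
By (\ref{phi-speed}) and (\ref{ell}), the sum of the absolute values of these differences is $O(1)$.

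\noindent \textit{Step 3: The attributions to $b$}

We may assume that $V = \|b'\|_1$ is positive. Let $q_i = |b_i'|/V$, and let $u$ attain its minimum $u_0$ on $[0,1]$ at $t_0$. Then $V|t - t_0| \leq u(t) + u_0 \leq 2u(t) \leq 2\bar u(t)$, while $\|y'\|_1$ and $\|\bar y'\|_1$ are at most $V$. On either path, the term $6/(1+u)^2$ in (\ref{bern}) therefore contributes at most $\int 6V(1 + V|t - t_0|/2)^{-2}dt \leq 24$. Up to $O(1)$, the two attribution vectors are
\begin{equation} \label{b-att}
\int_0^1 \Phi(a)\frac{y'}{1+u}\, dt \qquad \text{and} \qquad \int_0^1 \Phi(a)\frac{\bar y'}{1+\bar u}\, dt.
\end{equation}

We have $y_i' = Vq_i\sgn(t - t_0)$, except between $t_0$ and the zero of the affine function $b_i$, where the sign is reversed. When $q_i > 0$, that interval has length $|b_i(t_0)|/(Vq_i)$. Hence $\int_0^1 \|y' - Vq\sgn(t-t_0)\|_1 dt \leq 2u_0$. Summing the coordinates gives the same bound for $u' - V\sgn(t - t_0)$, and so
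\[
\int_0^1 \|y' - qu'\|_1\, dt \leq 4u_0.
\]
The constant vector $\bar y' - q\bar u'$ is the integral of $y' - qu'$, so it too has norm at most $4u_0$. Both denominators in (\ref{b-att}) are at least $1 + u_0$. We may thus replace $y'$ by $qu'$ and $\bar y'$ by $q\bar u'$ at a cost of $O(1)$. Since $\ell(0) = \ell(1) = 0$, the remaining difference is
\[
q\int_0^1 \Phi(a)\,\ell'\, dt = -q\int_0^1 \ell\, \frac{d}{dt}\Phi(a(t))\, dt.
\]
This is $O(1)$ by (\ref{phi-speed}) and (\ref{ell}). Together with Step 2 and (\ref{smooth-att}), this proves that $D(f_\eta) = O(1)$ uniformly in $\eta$.

\noindent \textit{Step 4: The distance to $\M_n$}

For a function $\phi$ of $b$, let $T\phi$ be its average over $\{-1,1\}^N$ minus $\phi(0)$. Then $T$ annihilates multilinear functions. Let $r^b$ and $s^b$ be the points with second component $b$ and with $a = (0, \ldots, 0)$ and $a = (1, \ldots, 1)$, respectively. Define
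\[
U(f) = T\big[f(s^b) - f(r^b)\big], \qquad W(f) = T\Big[\sum_{i=N+1}^{2N} z_i^{SS}(r^b, s^b, f)\Big].
\]
For a multilinear plus separable function $p$, both bracketed expressions are multilinear in $b$, so $U(p) = W(p) = 0$. It follows that
\begin{equation} \label{witness}
\sup |f - p| \geq |U(f)|/4, \qquad \sup_{r,s}\|z^{SS}(r,s,f) - z^{SS}(r,s,p)\|_1 \geq |W(f)|/2.
\end{equation}

We have $U(f) = \frac{N}{2N+1}h_N \geq h_N/3$. To compute $W(f)$, switch the $a_i$ in a random order. The variable in position $k+1$ is in the second half with probability $1/2$. Given this, the expected number of variables from the first half which precede it is $kN/(2N-1)$. If that number is $j$, the switch changes $\Phi$ by $-j/((k+1)(k+2))$. Therefore
\[
|W(f)| = h_N \sum_{k=1}^{2N-1} \frac{N}{2(2N-1)} \cdot \frac{k}{(k+1)(k+2)} \geq \frac{h_N}{4}\sum_{k=1}^{2N-1}\frac{1}{6k} \geq \frac{h_N^2}{24}.
\]

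The functionals $U$ and $W$ involve finitely many values of $f$. For small $\eta$, these lower bounds therefore hold for $f_\eta$ up to a factor of two, and (\ref{witness}) applies to $f_\eta$ as well. Rescale each $b_i$ to $[0,1]$ and add $n - 3N$ dummy variables, which we hold at zero in $U$ and $W$. After division by an absolute constant, the resulting function has disagreement at most one. Since $h_N$ is of order $\log d$, the theorem follows.
\end{proof}

\section{When do two affine path methods agree?}

Let $\gamma$ be a piecewise $C^1$ monotone path in $Q$ from $\mathbf{0} = (0, \ldots, 0)$ to $\mathbf{1} = (1, \ldots, 1)$. It defines the method
\[
z_i(r, r+h, f) = \int_\gamma \partial_i f_{r,h}\, dx_i, \qquad \text{where } f_{r,h}(x) = f(r_1 + h_1x_1, \ldots, r_n + h_nx_n).
\]
Convex combinations of these are the \emph{affine path methods} of~\cite{SuSu}. Exact agreement of two such methods is decided by their values on monomials.

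\begin{theorem} \label{affine}
Let $z, z'$ be affine path methods, and let $J$ be the set of multi-indices $\alpha$ with $z(\mathbf{0}, \mathbf{1}, x^\alpha) \neq z'(\mathbf{0}, \mathbf{1}, x^\alpha)$. For $f \in C^1(Q)$, the two methods agree on $f$ for all $r, s \in Q$ if and only if $\partial^\alpha f = 0$ for every $\alpha \in J$, as a distribution on the interior of $Q$.
\end{theorem}
\begin{proof}
The identity (\ref{smooth-att}) holds for every affine path method, and $f_\eta \to f$ in $C^1(Q)$ as $\eta \to 0$. Hence each of the two conditions holds for $f$ if and only if it holds for all $f_\eta$, and we may assume that $f$ is smooth.

The map $T(g) = z(\mathbf{0}, \mathbf{1}, g) - z'(\mathbf{0}, \mathbf{1}, g)$ is linear and continuous on $C^1(Q)$. The methods agree on $f$ exactly when $T(f_{r,h}) = 0$ for all $r, r + h \in Q$. If this holds, apply $\partial_h^\alpha$ at $h = 0$, with $r$ in the interior. We get $\partial^\alpha f(r)\, T(x^\alpha) = 0$, so $\partial^\alpha f = 0$ for $\alpha \in J$.

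Conversely, if $f$ satisfies these equations, then so does $f_{r,h}$. The tensor product Bernstein polynomials of $f_{r,h}$ converge to it in $C^1(Q)$. In each of them, the coefficient of $x^\alpha$ is a multiple of the forward difference of $f_{r,h}$ of order $\alpha$ at $\mathbf{0}$, which vanishes for $\alpha \in J$. Thus $T$ annihilates these polynomials, and so it annihilates $f_{r,h}$.
\end{proof}

\begin{example}
On a non-constant monomial $x^\alpha$, the Aumann-Shapley method divides the change in proportion to the exponents. The Shapley-Shubik method divides it equally among the variables which appear. So $J$ consists of the $\alpha$ whose non-zero entries are not all equal. Its minimal elements give the equations $\partial_i^2\partial_j f = 0$ for $i \neq j$, which are those found in~\cite{SuSu}.
\end{example}

\begin{remark}
Theorem~\ref{affine} concerns exact agreement only. We do not know which other pairs of affine path methods satisfy estimates like those of Theorem~\ref{main}.
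\end{remark}

\appendix

\section{Technical results on functions of bounded order} \label{markov}

A bounded function of order at most $d$ is a sum of \emph{bounded} functions of at most $d$ variables. Indeed, let $x^{I'}$ be $x$ with the coordinates outside $I'$ set to zero. Then $f = \sum_I f_I$, where $f_I(x) = \sum_{I' \subset I} (-1)^{|I| - |I'|} f(x^{I'})$, and $f_I = 0$ when $|I| > d$. In particular, $F$ is a polynomial of degree at most $d$ along each segment of profiles.

Both proofs below use the classical inequality of A. A. Markov: if a polynomial of degree at most $d$ is bounded by $B$ on an interval of length $h$, then its derivative is bounded there by $2d^2B/h$.

\begin{proof}[Proof of Lemma~\ref{crude}]
Markov's inequality on the segment from $\mu$ to a profile $\lambda$ gives $|F'(\mu; \lambda - \mu)| \leq 2d^2M$. A direction $v$ with $\|v\| \leq 1$ is a difference of two profiles, as we see by adding a common measure to the positive and negative parts of each $v_i$. By linearity in the direction, $|F'(\mu; v)| \leq 4d^2M\|v\|$ for all $v$. Integrating along a segment gives the bound on $F(\mu) - F(\nu)$. Replacing each $v_i$ by $\pm v_i$ gives the bound on $\|G(\mu;v)\|_1$.

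Now repeat the argument with the function $\mu \mapsto F'(\mu; v)$ in place of $F$. It also has degree at most $d$ along segments, and it is bounded by $4d^2M\|v\|$. This gives $|F'(\mu;v) - F'(\nu;v)| \leq 16d^4M\|v\|\|\mu - \nu\|$. Changing the signs of the $v_i$ gives the last bound.
\end{proof}

\begin{lemma} \label{recip}
Let $q$ be a polynomial of degree at most $d$ with $|q(1/N)| \leq A$ for all integers $N \geq 1$. Then $|q(1/N) - q(0)| \leq 16d^4A/N$ for $N \geq 4d^2$.
\end{lemma}
\begin{proof}
Let $h = 1/(4d^2)$, and let $B$ be the maximum of $|q|$ on $[0,h]$. On this interval $|q'| \leq 2d^2B/h$, and every point is within $h^2$ of some $1/N \leq h$. Hence $B \leq A + 2d^2Bh = A + B/2$. So $B \leq 2A$, and $|q'| \leq 16d^4A$ on $[0,h]$.
\end{proof}

\end{document}
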